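# WHICH CORRELATION STRUCTURES CAN BE ESTIMATED BY AVERAGING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging sample correlations over the blocks of a blockwise structure always returns a positive semi-definite matrix. We find all linear correlation structures whose least squares fit has this property. For a structure $R\in I+\mathcal L$, it holds if and only if the off-diagonal parts of $A^2$ and $A^3$ lie in $\mathcal L$ for every $A\in\mathcal L$. Equivalently, the variables can be grouped so that $\mathcal L$ and the group indicators span a Jordan algebra. These are also exactly the structures for which the fit is asymptotically efficient under normality with unknown variances. If the structure contains the equicorrelation matrices, no other consistent linear estimator can have the guarantee, so reweighting never repairs a failure. Finally, among equality patterns on at least five variables, the blockwise patterns are the only ones that keep the guarantee on every subset of the variables.

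## 1 INTRODUCTION

Large correlation matrices are commonly estimated by declaring many entries equal and averaging the corresponding sample correlations, a practice that goes back at least to Elton & Gruber (1973). A recurring difficulty with structured estimators is that they need not be positive semi-definite. Tsay & Pourahmadi (2017) enforce this constraint through a nonlinear parameterization. For blockwise structures no such device is needed. Their algebra is well understood (Roustant & Deville, 2017; Archakov & Hansen, 2024), and the closed-form blockwise correlation matrix estimator (BCME) of Anonymous (n.d.) is positive semi-definite for every sample. In the simulations of that paper it is also as accurate as the much slower likelihood-based method. This raises a question: which other structures can be estimated in this way, and are the two advantages related?

For covariance matrices the answer is classical. Orthogonal projection onto a subspace containing the identity preserves positive semi-definiteness exactly when the subspace is a Jordan algebra (Effros & Størmer, 1979; Fuglede & Jensen, 2013; Permenter & Parrilo, 2020, Theorem 2.1). The same condition governs explicit maximum likelihood estimation (Szatrowski, 1980; Jensen, 1988). For correlation matrices these results supply only a sufficient condition. Their converses apply the projection to squares of matrices, whereas a correlation estimator is constrained only on matrices with unit diagonal, a set that squaring does not preserve. Among results specific to correlations, Perreault et al. (2019) show that block averages of Kendall's coefficients agree with generalized least squares under partial exchangeability. Segers et al. (2014) give an efficiency criterion for the pseudo-likelihood estimator in Gaussian copula models, and Améndola & Zwiernik (2021) study the likelihood equations of linear correlation models. To our knowledge, the correlation structures with the positivity guarantee have not been classified.

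In this paper we classify them in every dimension, allowing arbitrary homogeneous linear restrictions on the correlations. The main work is the proof of necessity, which recovers a grouping of the variables from positivity alone. We then show that positivity is equivalent to asymptotic efficiency, rule out alternative weightings, and identify the property that singles out the blockwise structure.

Section 2 gives the classification and the efficiency theorem. Section 3 treats other linear estimators and equality patterns. Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Positive semi-definite estimation of structured correlation matrices

### 2.1 Notation and definitions

Let $\mathrm{Sym}_p$ be the space of real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and the associated norm $\|\cdot\|$. Write $I$ for the identity, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^\top$. The diagonal part of $M$ is $\operatorname{dg}(M)$, and $\operatorname{off}(M)=M-\operatorname{dg}(M)$. Let $\mathcal H$ be the space of symmetric matrices with zero diagonal, and let $\mathcal E=\{Y\in I+\mathcal H:Y\succeq0\}$ be the set of correlation matrices. For a subspace $N\subseteq\mathbb R^p$, let $\Pi_N$ be the orthogonal projection onto $N$, and let $\mathrm{Sym}(N)$ consist of the symmetric matrices with range in $N$. A linear map is *positive* if it preserves positive semi-definiteness.

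Put $A\circ B=(AB+BA)/2$. A subspace of $\mathrm{Sym}_p$ closed under $\circ$ is a *Jordan algebra*. Together with $A$ and $B$, it contains $ABA=2A\circ(A\circ B)-A^2\circ B$ and the spectral projections of $A$ for nonzero eigenvalues.

Let $y_1,\dots,y_n$ be i.i.d. with mean zero and covariance matrix $\Lambda R\Lambda$, where $\Lambda$ is an unknown positive diagonal matrix. A *linear correlation structure* is a model
$$R\in\mathcal E\cap(I+\mathcal L),$$
where $\mathcal L$ is a nonzero subspace of $\mathcal H$. This covers equalities among correlations, prescribed zeros, and regression on known similarity matrices. Let $\hat R_{sam}$ be the correlation matrix of $n^{-1}\sum_i y_iy_i^\top$, and let $P$ be the orthogonal projection of $\mathrm{Sym}_p$ onto $\mathcal L$. The least squares estimator is
$$\hat R=I+P(\hat R_{sam}).\tag{1}$$
For equality restrictions, (1) averages the sample correlations within each class. For a blockwise structure it is the BCME.

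### 2.2 Classification

We consider the following three conditions.

**(C1)** $I+P(Y)\in\mathcal E$ for every $Y\in\mathcal E$.

**(C2)** $\operatorname{off}(A^2)\in\mathcal L$ and $\operatorname{off}(A^3)\in\mathcal L$ for every $A\in\mathcal L$.

**(C3)** The variables can be partitioned into groups, with diagonal indicator matrices $E_1,\dots,E_K$, so that $\mathcal L\oplus\operatorname{span}\{E_1,\dots,E_K\}$ is a Jordan algebra.

Condition (C1) is the guarantee enjoyed by the BCME. Geometrically, it says that a section of $\mathcal E$ coincides with the corresponding orthogonal shadow. Condition (C2) can be checked by linear algebra, because polarization reduces it to symmetrized products of two or three basis matrices. Condition (C3) describes the structure. Its grouping is not part of the specification of the model.

**Theorem 1** *For every $p\ge2$ and every linear correlation structure, Conditions (C1), (C2) and (C3) are equivalent.*

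The implication from (C3) to (C1) is the known covariance argument. The new content is that there are no other examples, and that two polynomial conditions detect them all.

If (C1) fails, the matrices violating it form a nonempty relatively open subset of $\mathcal E$. The Wishart density is positive on all positive definite matrices when $n\ge p$, which gives the following consequence.

**Corollary 1** *If (C2) fails, then for every nonsingular normal law and every $n\geq p$, the estimator $\hat R$ has a negative eigenvalue with positive probability.*

### 2.3 Asymptotic analysis

Suppose that the observations are normal, $R\in I+\mathcal L$ is positive definite, and $p$ is fixed. We call $\hat R$ *efficient at $R$* if the limiting covariance of $\sqrt n(\hat R-R)$ attains the Cramér–Rao bound for the structured model with $\Lambda$ unknown.

**Theorem 2** *If (C1) holds, then $\hat R$ is efficient at every positive definite $R\in I+\mathcal L$. If (C1) fails, then $\hat R$ is inefficient at Lebesgue-almost every such $R$.*

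Thus a deterministic finite-sample property is equivalent to an asymptotic optimality property. In particular, the BCME has the limiting covariance of maximum likelihood, in agreement with the simulations of Anonymous (n.d.).

## 3 Uniqueness of averaging and characterization of the blockwise structure

When (C1) fails, one might try unequal weights, possibly negative or drawing on entries from other classes. A consistent affine estimator with values in $I+\mathcal L$ has the form $I+T(\hat R_{sam}-I)$, where $T:\mathcal H\to\mathcal L$ is linear and $T(A)=A$ for $A\in\mathcal L$. We call such a $T$ *valid* if $I+T(Y-I)\in\mathcal E$ for every $Y\in\mathcal E$. We need one further condition.

**(C4)** $J-I\in\mathcal L$.

Condition (C4) holds for every structure defined by equalities among correlations, and for every regression with an intercept.

**Theorem 3** *Under Condition (C4), every valid $T$ equals $P$ on $\mathcal H$. Hence a valid $T$ exists if and only if (C2) holds, and it is then unique.*

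In particular, the BCME is the only consistent affine estimator with blockwise values that is positive semi-definite for every input.

An *equality pattern* assigns a label $c(j,k)=c(k,j)$ to each pair of distinct variables. Its space $\mathcal L$ consists of the matrices in $\mathcal H$ whose entries depend only on the label. The *profile* of $\{j,k\}$ is the multiset of the $p-2$ unordered label pairs
$$\{c(j,l),c(k,l)\},\qquad l\ne j,k.$$
The pattern is *blockwise* if there is a partition of the variables such that two pairs share a label exactly when they join the same two, possibly equal, groups. Singleton groups are allowed.

**Theorem 4** *(i) An equality pattern satisfies (C1) if and only if pairs with the same label have the same profile.*

*(ii) Let $p\geq5$. An equality pattern satisfies (C1) after restriction to every subset of at least two variables if and only if it is blockwise. It suffices to check subsets of sizes four and five.*

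The condition in (i) is the off-diagonal part of the axiom for symmetric Jordan configurations (Muzychuk et al., 2019). Part (ii) matters when the set of variables changes, as when stocks leave a portfolio. Only blockwise patterns can be refitted by averaging on an arbitrary subset without risking an indefinite estimate.

## 4 Examples

**A common between-block correlation.** Give each of $K\ge3$ groups its own within-group correlation, and let all between-group correlations be equal. Ovalle et al. (2026), for example, fit this structure by averaging. Suppose group 1 has at least two members. Its within-group label occurs in the profile of a pair joining groups 1 and 2, but not in that of a pair joining groups 2 and 3. By Theorems 2–4, averaging is almost everywhere inefficient and no weighting is valid.

The failure can be nearly certain. Take groups $\{1,2\},\{3\},\{4\}$ and normal data with within-group correlation $\rho$ and between-group correlation zero. At $\rho=-1$, the sample correlations satisfy $r_{12}=-1$ and $r_{13}+r_{23}=r_{14}+r_{24}=0$. The pooled estimate is then $b=r_{34}/5$, and the leading $3\times3$ minor of $\hat R$ is $-4b^2<0$ almost surely. Since this is an open condition, for every fixed $n$ the probability of an indefinite estimate tends to one as $\rho\downarrow-1$.

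**Toeplitz structure.** Let $c(j,k)=|j-k|$ and $p\ge4$. Label 1 occurs once in the profile of $\{1,2\}$ and twice in that of $\{2,3\}$. Hence no valid weighting exists.

**Network structure.** Assign one correlation to the edges of a graph and another to its non-edges. For a regular graph, the profile of a pair is determined by its label and its number of common neighbors. Thus a regular graph satisfies (C1) exactly when it is strongly regular.

**A structure without an intercept.** Let $p=4$ and $\mathcal L=\mathbb RA$, where $A_{12}=1$, $A_{34}=2$, and the other entries above the diagonal vanish. Then $\operatorname{off}(A^2)=0$, but $I+P(J)$ has an entry equal to $6/5$. So the cubic part of (C2) cannot be dropped. On the other hand, $T(H)=H_{34}A/2$ is valid, so Theorem 3 fails without (C4).

## 5 Conclusion and Remarks

We have determined when the least squares fit of a linear correlation structure is always a correlation matrix, and shown that this happens exactly when the fit is efficient under normality. For equality patterns the criterion is a count of labeled triangles, no reweighting enlarges the class, and the blockwise patterns are those for which the guarantee survives the deletion of variables.

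Two questions remain. The first is to classify the structures without (C4) that admit a valid $T$ other than $P$. The second is to decide whether the worst-case probability of an indefinite estimate stays bounded away from zero as $n\to\infty$ whenever (C2) fails, as it does in our first example.

## References

Carlos Améndola and Piotr Zwiernik. Likelihood geometry of correlation models. *Le Matematiche*, 76(2):559–583, 2021.

Anonymous. Inferences on covariance matrix with block-wise correlation structure. Manuscript under review, n.d.

Ilya Archakov and Peter Reinhard Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics*, 106(4):1099–1113, 2024.

Michael Atiyah, Raoul Bott, and Lars Gårding. Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Mathematica*, 124:109–189, 1970.

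Edward Effros and Erling Størmer. Positive projections and Jordan structure in operator algebras. *Mathematica Scandinavica*, 45:127–138, 1979.

Edwin Elton and Martin Gruber. Estimating the dependence structure of share prices: implications for portfolio selection. *Journal of Finance*, 28(5):1203–1232, 1973.

Pedro Felzenszwalb, Caroline Klivans, and Alice Paul. Iterated linear optimization. *Quarterly of Applied Mathematics*, 79:601–615, 2021.

Bent Fuglede and Søren Tolver Jensen. Positive projections of symmetric matrices and Jordan algebras. *Expositiones Mathematicae*, 31(3):295–303, 2013.

Søren Tolver Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Annals of Statistics*, 16(1):302–322, 1988.

Richard Kadison. A generalized Schwarz inequality and algebraic invariants for operator algebras. *Annals of Mathematics*, 56:494–503, 1952.

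Tosio Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

William Kruskal. When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Annals of Mathematical Statistics*, 39:70–75, 1968.

Monique Laurent and Svatopluk Poljak. On a positive semidefinite relaxation of the cut polytope. *Linear Algebra and its Applications*, 223/224:439–461, 1995.

Mikhail Muzychuk, Sven Reichard, and Mikhail Klin. On Jordan schemes. arXiv:1912.04551, 2019.

Linda Ness. A stratification of the null cone via the moment map. *American Journal of Mathematics*, 106:1281–1329, 1984.

Daniel Ovalle, Carl Laird, Ignacio Grossmann, and Javier Peña. Fragility of minimum-variance portfolios. arXiv:2607.18624, 2026.

Frank Permenter and Pablo Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181:51–84, 2020.

Samuel Perreault, Thierry Duchesne, and Johanna Nešlehová. Detection of block-exchangeable structure in large-scale correlation matrices. *Journal of Multivariate Analysis*, 169:400–422, 2019.

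Olivier Roustant and Yves Deville. On the validity of parametric block correlation matrices with constant within and between group correlations. arXiv:1705.09793, 2017.

Johan Segers, Ramon van den Akker, and Bas Werker. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics*, 42(5):1911–1940, 2014.

Ted Szatrowski. Necessary and sufficient conditions for explicit solutions in the multivariate normal estimation problem for patterned means and covariances. *Annals of Statistics*, 8(4):802–810, 1980.

Ruey Tsay and Mohsen Pourahmadi. Modelling structured correlation matrices. *Biometrika*, 104(1):237–242, 2017.

## APPENDIX

Throughout, $\mathcal V=\mathbb RI\oplus\mathcal L$. We use two standard facts.

**(F1)** If $X\in\mathcal E$ minimizes $\langle W,\cdot\rangle$ over $\mathcal E$, then there is a diagonal $D$ with $W+D\succeq0$ and $(W+D)X=0$. This is semidefinite duality; see Laurent & Poljak (1995).

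**(F2)** Let $M,H$ be symmetric and $N=\ker M$. The eigenvalues of $M+\varepsilon H$ that tend to zero with $\varepsilon$ are $\varepsilon\nu_j+O(\varepsilon^2)$, where the $\nu_j$ are the eigenvalues of $\Pi_NH\Pi_N$ on $N$ (Kato, 1966, Chapter II).

For diagonal $D$, the map $A\mapsto D\circ A$ multiplies entry $(j,k)$ by $(D_{jj}+D_{kk})/2$. In particular, for $A\in\mathcal H$,
$$\operatorname{off}(A^3)=\operatorname{dg}(A^2)\circ A+\operatorname{off}\{\operatorname{off}(A^2)\circ A\}.\tag{2}$$

## A Technical lemmas

The first lemma is known (Kadison, 1952; Effros & Størmer, 1979). We include its short proof.

**Lemma 1** *Let $\Phi$ be a positive idempotent linear map on $\mathrm{Sym}(N)$ with $\Phi(\Pi_N)=\Pi_N$. Suppose that some $Z_*\in\mathrm{Sym}(N)$, positive definite on $N$, satisfies $\langle Z_*,\Phi(F)\rangle=\langle Z_*,F\rangle$ for all $F$. Then the range of $\Phi$ is a Jordan algebra. If $Z_*=\Pi_N$, then $\Phi$ is self-adjoint.*

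*Proof.* Let $F=\sum_i\lambda_i\Pi_i$ be a spectral decomposition on $N$, and put $G=\Phi(F)$. Then
$$\Phi(F^2)-G^2=\sum_i(\lambda_i\Pi_N-G)\Phi(\Pi_i)(\lambda_i\Pi_N-G)\succeq0.$$
If $G=F$, this matrix is orthogonal to $Z_*$ and therefore vanishes. So the range is closed under squaring, and by polarization under $\circ$. If $Z_*=\Pi_N$, taking traces gives $\|\Phi(F)\|\le\|F\|$, and a contractive idempotent is an orthogonal projection. ∎

**Lemma 2** *Let $T$ be valid, with adjoint $T^*$ on $\mathcal H$. Let $X\in\mathcal V$ be nonzero, singular and positive semi-definite. Put $N=\ker X$ and $\Pi=\Pi_N$.*

*(i) For each $Z\in\mathrm{Sym}(N)$ there is a unique $Q(Z)\in\mathrm{Sym}(N)$ with $\operatorname{off}Q(Z)=T^*(\operatorname{off}Z)$. The map $Q$ is linear, positive, idempotent and trace preserving.*

*(ii) If $T=P$, then $Q(uu^\top)u\ne0$ for every unit vector $u\in N$.*

*(iii) If $T=P$, then $\Pi\mathcal V\Pi$ is a Jordan algebra.*

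*Proof.* Rescale so that $X\in\mathcal E$.

(i) A diagonal $D$ with $DX=0$ is zero, so $\operatorname{off}$ is injective on $\mathrm{Sym}(N)$. If $0\preceq Z\in\mathrm{Sym}(N)$ and $Y\in\mathcal E$, then
$$\langle T^*(\operatorname{off}Z),Y-X\rangle=\langle Z,I+T(Y-I)-X\rangle=\langle Z,I+T(Y-I)\rangle\ge0.$$
Thus (F1) yields $Q(Z)\succeq0$. Taking differences defines $Q$ on $\mathrm{Sym}(N)$, and injectivity gives uniqueness, linearity and idempotence. Every $Z\in\mathrm{Sym}(N)$ has $\operatorname{tr}Z=-\langle\operatorname{off}Z,X-I\rangle$. Since $T$ fixes $X-I$, the map $Q$ preserves the trace.

(ii) Put $Z=Q(uu^\top)$, so that $\operatorname{off}Z=P(uu^\top)$. If $Zu=0$, then
$$\|\operatorname{off}Z\|^2=\langle\operatorname{off}Z,uu^\top\rangle=-u^\top\operatorname{dg}(Z)u\le0.$$
Injectivity gives $Z=0$, contradicting $\operatorname{tr}Z=1$.

(iii) The matrix $Z_*=Q(\Pi)$ is fixed by $Q$. It dominates $Q(uu^\top)$ for each unit $u\in N$, so it is positive definite on $N$ by (ii). Hence the adjoint $\Phi$ of $Q$ on $\mathrm{Sym}(N)$ satisfies the assumptions of Lemma 1. For $H\in\mathcal H$, the identity $\langle H,Q(Z)\rangle=\langle P(H),Z\rangle$ gives $\Phi(\Pi H\Pi)=\Pi P(H)\Pi$. The map $H\mapsto\Pi H\Pi$ takes $\mathcal H$ onto $\mathrm{Sym}(N)$, because its adjoint $\operatorname{off}$ is injective. The range of $\Phi$ is therefore $\Pi\mathcal L\Pi$. This equals $\Pi\mathcal V\Pi$, since $\Pi=\Pi(I-X)\Pi$. ∎

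The next proof is inspired by the study of critical points of the squared norm of a moment map (Ness, 1984).

**Lemma 3** *Suppose that $\operatorname{dg}(A^2)\circ A\in\mathcal L$ for every $A\in\mathcal L$. Then $\mathcal L=\bigoplus_s\mathcal L_s$, where the $\mathcal L_s$ are supported on disjoint sets of entries, and there are diagonal matrices $D_s$ such that*
$$\operatorname{dg}(B^2)=\|B\|^2D_s\quad(B\in\mathcal L_s),\qquad D_s\circ\mathcal L\subseteq\mathcal L.$$

*Proof.* Decompose $\mathcal L$ into as many nonzero subspaces with disjoint supports as possible. Each $\mathcal L_s$ inherits the hypothesis, because $\operatorname{dg}(A^2)\circ A$ is an entrywise rescaling of $A$.

Let $A$ maximize $\|\operatorname{dg}(A^2)\|^2$ on the unit sphere of $\mathcal L_s$. Put $D=\operatorname{dg}(A^2)$ and $\kappa=\|D\|^2$. The gradient $4D\circ A$ lies in $\mathcal L_s$, so it is a multiple of $A$. Taking the inner product with $A$ gives $D\circ A=\kappa A$. Differentiating the hypothesis at $A$ shows that the self-adjoint operator
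$$\mathcal T(H)=D\circ H+2\operatorname{dg}(A\circ H)\circ A,\qquad H\in\mathcal H,$$
preserves $\mathcal L_s$.

Let $\mathcal H_-$ consist of the matrices in $\mathcal H$ supported on entries with $(D_{jj}+D_{kk})/2<\kappa$. Let $\mathcal H_+$ be its orthogonal complement in $\mathcal H$, so that $A\in\mathcal H_+$. The second term of $\mathcal T$ vanishes on $\mathcal H_-$, takes values in $\mathcal H_+$, and has quadratic form $2\|\operatorname{dg}(A\circ H)\|^2\ge0$. Thus $\mathcal T$ preserves both subspaces, with eigenvalues below $\kappa$ on $\mathcal H_-$ and at least $\kappa$ on $\mathcal H_+$. The projection onto $\mathcal H_-$ is then a polynomial in $\mathcal T$, so it preserves $\mathcal L_s$. Since $\mathcal L_s$ cannot be split further, $\mathcal L_s\subseteq\mathcal H_+$.

For a unit $B\in\mathcal L_s$, we now have $\langle D,\operatorname{dg}(B^2)\rangle=\langle D\circ B,B\rangle\ge\kappa$ and $\|\operatorname{dg}(B^2)\|^2\le\kappa$. Hence $\operatorname{dg}(B^2)=D=:D_s$, and the hypothesis gives $D_s\circ\mathcal L_s\subseteq\mathcal L_s$. For unit $B\in\mathcal L_s$ and $B'\in\mathcal L_r$ with $r\ne s$, apply the hypothesis to $B+B'$ and take the component in $\mathcal L_r$. This gives $(D_s+D_r)\circ B'\in\mathcal L_r$, so $D_s\circ B'\in\mathcal L_r$. ∎

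## B Proof of Theorem 1

Steps I–IV show that (C1) implies (C2). Lemma 2 controls only the extreme eigenspaces of a matrix in $\mathcal L$, and Steps I–III extend this control to all its nonzero eigenvalues. Steps V and VI prove the other two implications.

Assume (C1). Factor the polynomial $\det$ on $\mathcal V$ into real irreducible factors $f$. These are homogeneous, and we normalize them by $f(I)=1$. For $M\in\mathcal V$, the polynomial $t\mapsto f(tI-M)$ is monic and its roots are eigenvalues of $M$.

Call $f$ *visible* if $f(M-\lambda_{\min}(M)I)=0$ on a nonempty open subset of $\mathcal V$. Let $h$ be the product of the remaining factors, with $h=1$ if there are none. Call the roots of $h(tI-M)$ the *hidden eigenvalues* of $M$. A finite union of closed sets with empty interior has empty interior, so
$$h(M-\lambda_{\min}(M)I)\ne0\quad\text{for a dense set of }M\in\mathcal V.\tag{3}$$

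**Step I. The extreme eigenvalues of a nonzero $A\in\mathcal L$ are not hidden.**

Otherwise $h(X)=0$ for some nonzero singular $X\succeq0$ in $\mathcal V$. Let $N$, $\Pi$ and $Q$ be as in Lemma 2. Let $h_0$ be the lowest nonzero homogeneous part of $H\mapsto h(X+H)$ on $\mathcal V$, and let $k\geq1$ be its degree. This is the localization of Atiyah et al. (1970). The lowest part of $\det(X+H)$ is a positive multiple of $\det_N(\Pi H\Pi)$, the determinant on $N$. Lowest parts multiply, so $h_0(H)$ divides $\det_N(\Pi H\Pi)$.

Write $\Pi=F_1+\dots+F_r$ as a sum of mutually orthogonal nonzero projections in the Jordan algebra $\Pi\mathcal V\Pi$, with $r$ maximal. Then
$$F_iMF_i\in\mathbb RF_i\quad\text{for all }M\in\mathcal V,\tag{4}$$
since otherwise a spectral projection of $F_iMF_i$ would split $F_i$. Choose $H_i\in\mathcal V$ with $\Pi H_i\Pi=F_i$. The polynomial $h_0(\sum_it_iH_i)$ is homogeneous of degree $k$ and divides $\prod_it_i^{\operatorname{rank}F_i}$. After relabeling, it is divisible by $t_1$. Put $H=\sum_{i\ge2}H_i$ and $m=\operatorname{rank}F_1$. Then $h_0(H)=0$ and $\Pi H\Pi=\Pi-F_1$.

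By (F2), $\lambda_{\min}(X+\varepsilon H)=O(\varepsilon^2)$ as $\varepsilon\downarrow0$. By (3), there are singular positive semi-definite matrices $X_\varepsilon\in\mathcal V$ with
$$X_\varepsilon=X+\varepsilon H+O(\varepsilon^2),\qquad h(X_\varepsilon)\ne0.$$
For small $\varepsilon$, all but $m$ eigenvalues of $X_\varepsilon$ exceed $\varepsilon/2$.

The polynomials $s\mapsto\varepsilon^{-k}h(X_\varepsilon-\varepsilon sI)$ converge coefficientwise to $h_0(H-sI)$. This limit vanishes at zero. It is not identically zero, because it divides $\det_N(\Pi H\Pi-s\Pi)$. By Hurwitz's theorem the polynomials have roots $s_\varepsilon\to0$, and $s_\varepsilon\ne0$ because $h(X_\varepsilon)\ne0$. Thus $\varepsilon s_\varepsilon$ is a nonzero eigenvalue of $X_\varepsilon$ smaller than $\varepsilon/2$, and
$$\dim\ker X_\varepsilon\le m-1.$$

Lemma 2(i), applied at $X_\varepsilon$, provides $Z_\varepsilon\succeq0$ with trace one, $X_\varepsilon Z_\varepsilon=0$ and $\operatorname{off}Z_\varepsilon\in\mathcal L$. Let $Z$ be a limit point as $\varepsilon\downarrow0$. Then $0\preceq Z\in\mathrm{Sym}(N)$, $\operatorname{tr}Z=1$, $\operatorname{off}Z\in\mathcal L$ and $\operatorname{rank}Z\le m-1$. Moreover,
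$$0=\langle Z_\varepsilon,X_\varepsilon\rangle\ge\varepsilon\langle Z_\varepsilon,H\rangle-O(\varepsilon^2)$$
gives $\langle Z,\Pi-F_1\rangle\le0$, so $Z=F_1ZF_1$.

Choose a unit vector $u$ in the range of $F_1$ with $Zu=0$. By (4), $uu^\top-Z$ is orthogonal to $\mathcal V$. Hence $P(uu^\top)=\operatorname{off}Z$, which means $Q(uu^\top)=Z$. This contradicts Lemma 2(ii).

**Step II. All hidden eigenvalues of every $A\in\mathcal L$ are zero.**

Let $A_0$ maximize $\|A\|$ subject to $A\in\mathcal L$ and $I+A\in\mathcal E$. Put $X_0=I+A_0$. By (C1), every $Y\in\mathcal E$ satisfies
$$\langle A_0,Y\rangle=\langle A_0,P(Y)\rangle\le\|A_0\|^2=\langle A_0,X_0\rangle.$$
By (F1), $X_0^2=DX_0$ for a diagonal $D$. This fixed-point equation also appears in Felzenszwalb et al. (2021).

Transposing shows that $D$ commutes with $X_0$, so $X_0$ is block diagonal along the level sets of $D$. We have $D_{jj}=(X_0^2)_{jj}\ge1$, with equality exactly when row $j$ of $A_0$ is zero. Let $S$ be the set of such $j$, and let $c_1>\dots>c_r>1$ be the other values of $D_{jj}$. Write $A_0=A_1+\dots+A_r$ according to the blocks. On block $i$, the eigenvalues of $X_0$ lie in $\{0,c_i\}$. Since $A_i$ has trace zero, its eigenvalues on that block are exactly $-1$ and $c_i-1$. In particular, $\ker A_0=\mathbb R^S$.

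We claim that each $A_i$ lies in $\mathcal L$. Suppose inductively that $B=A_i+\dots+A_r\in\mathcal L$. The top eigenspace $N$ of $B$ lies in block $i$, and $A_i=c_i\operatorname{off}\Pi_N$. Lemma 2(i), applied at $(c_i-1)I-B$, shows that $P(A_i)$ is supported in block $i$. Therefore
$$\|P(A_i)\|^2=\langle A_i,P(A_i)\rangle=\langle B,P(A_i)\rangle=\langle B,A_i\rangle=\|A_i\|^2,$$
which proves the claim.

Next, every $H\in\mathcal L$ vanishes on $S\times S$. Indeed, if $G\in\mathcal H$ is supported there, then $X_0\pm\varepsilon G\in\mathcal E$ for small $\varepsilon$. By (C1), $\|A_0\pm\varepsilon P(G)\|\le\|A_0\|$, so $P(G)=0$.

Let $q(A)$ be the sum of squares of the hidden eigenvalues of $A$. By homogeneity of $h$ and Newton's identity, $q$ is a nonnegative quadratic form on $\mathcal L$. Step I gives $q(A_i)=0$ for $1\le i\le r$. Hence $A_0$ lies in the null space of $q$, and
$$q(A_0+\varepsilon H)=\varepsilon^2q(H),\qquad H\in\mathcal L.$$
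So the hidden eigenvalues of $A_0+\varepsilon H$ tend to zero. Since $H$ vanishes on $S\times S$, (F2) shows that they are $O(\varepsilon^2)$. Thus $q(H)=0$.

**Step III. For a dense set of $A\in\mathcal L$, the eigenspace $N$ of each nonzero eigenvalue satisfies**
$$P(\Pi_N)\in\operatorname{off}(\mathrm{Sym}(N)).\tag{5}$$

Let $\mu(t;A)$ be the product of the distinct irreducible factors $f(tI-A)$. Its discriminant in $t$ is a nonzero polynomial in $A$, whose zero set we discard. Let $G(t,A)$ be the matrix obtained by substituting $x=A$ in the polynomial
$$\frac{\mu(x;A)-\mu(t;A)}{x-t}.$$
Its entries are polynomials in $(t,A)$. At an eigenvalue $\lambda$ with eigenspace $N$, it equals $\mu'(\lambda;A)\Pi_N$, and $\mu'(\lambda;A)\neq0$.

Fix a basis $(Y_a)$ of $\mathrm{Sym}_p$. Form the matrix whose columns are the vectorized $\operatorname{off}(GY_aG)$, and a second matrix by appending the column $P(G)$. Statement (5) says that these two matrices have equal rank at $t=\lambda$.

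Fix a visible factor $f$. Each minor of the two matrices is either divisible by $f(tI-A)$ or has a resultant with it, taken in $t$, that is a nonzero polynomial in $A$. Discard the zero sets of these finitely many resultants. Each rank is now constant over all remaining $A$ and all roots of $f(tI-A)$. By visibility, $\lambda_{\min}(A)$ is such a root for some remaining $A\ne0$. At that point the ranks agree by Lemma 2(i), so they always agree.

Repeat this for every visible factor. By Step II, this covers all nonzero eigenvalues.

**Step IV. Condition (C2) holds.**

Take $A$ as in Step III, and write $A=\sum_i\lambda_i\Pi_i$ over its distinct nonzero eigenvalues, with eigenspaces $N_i$. Choose $Z_i\in\mathrm{Sym}(N_i)$ with $\operatorname{off}Z_i=P(\Pi_i)$, and put $U_i=Z_i-\Pi_i$. Then $P(U_i)=0$, so $\lambda_i\operatorname{tr}U_i=\langle U_i,A\rangle=0$.

The matrix $D=\sum_i\lambda_iU_i$ is diagonal, because $\operatorname{off}D=P(A)-A=0$. Hence $DA=\sum_i\lambda_i^2U_i$ has zero diagonal. It is orthogonal to $\mathcal L$ and equals $P(A^2)-\operatorname{off}(A^2)$. Consequently,
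$$\|DA\|^2=-\langle DA,A^2\rangle=-\sum_i\lambda_i^4\operatorname{tr}U_i=0.$$
The $U_i$ have mutually orthogonal ranges, so they all vanish. Thus $\operatorname{off}\Pi_i\in\mathcal L$, and $\operatorname{off}(A^k)\in\mathcal L$ for every $k\geq1$. By continuity this holds for all $A\in\mathcal L$.

**Step V. (C2) implies (C3).**

Polarization gives $\operatorname{off}(A\circ B)\in\mathcal L$ for $A,B\in\mathcal L$. By (2), Lemma 3 applies, and
$$\mathcal L\circ\mathcal L\subseteq\mathcal L\oplus\operatorname{span}\{D_s\}.\tag{6}$$
Let $\mathcal D$ be the space of diagonal $D$ with $D\circ\mathcal L\subseteq\mathcal L$. It contains $I$ and every $D_s$. Hence $\mathcal M=\mathcal L\oplus\mathcal D$ satisfies $\mathcal M\circ\mathcal L\subseteq\mathcal M$.

Take $D\in\mathcal D$ and $A,B\in\mathcal L$. Differentiating the identity $(A^2\circ D)\circ A=A^2\circ(D\circ A)$ in the direction $B$ gives
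$$2\{(A\circ B)\circ D\}\circ A+(A^2\circ D)\circ B=2(A\circ B)\circ(D\circ A)+A^2\circ(D\circ B).$$
The right side lies in $\mathcal M$. So do the contributions of $\operatorname{off}(A\circ B)$ and $\operatorname{off}(A^2)$ to the left side. What remains has zero diagonal, whence
$$2\{D\operatorname{dg}(A\circ B)\}\circ A+\{D\operatorname{dg}(A^2)\}\circ B\in\mathcal L.$$
Let $A$ be any unit element of $\mathcal L_s$. Taking $B=A$ gives $(DD_s)\circ A\in\mathcal L$. Taking $B\in\mathcal L_r$ with $r\ne s$, so that $\operatorname{dg}(A\circ B)=0$, gives $(DD_s)\circ B\in\mathcal L$. Thus $DD_s\in\mathcal D$.

It follows that $\mathcal D$ contains the algebra generated by $I$ and the $D_s$. This algebra is spanned by the indicator matrices of a partition. Together with (6), this proves (C3).

**Step VI. (C3) implies (C1).**

Let $\mathcal A$ be the algebra in (C3), and let $Y\in\mathcal E$. Then $\hat Y=I+P(Y)\in\mathcal A$, and $Y-\hat Y$ is orthogonal to $\mathcal A$. The projection $F$ onto the negative eigenspaces of $\hat Y$ lies in $\mathcal A$. Hence $\langle\hat Y,F\rangle=\langle Y,F\rangle\ge0$, which forces $F=0$. ∎

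## C Proof of Theorem 2

**Step I. Reduction to an invariance condition.** By scale invariance, take $\Lambda=I$. The normalized error of the sample covariance matrix has limiting covariance operator $U\mapsto2RUR$. The derivative of standardization at $R$ is $M\mapsto M-\operatorname{dg}(M)\circ R$. By the delta method, $\sqrt n(\hat R_{sam}-R)$ has limiting covariance operator
$$\Gamma_R(W)=2\{RUR-\operatorname{dg}(RUR)\circ R\},\qquad U=W-\operatorname{dg}(R\circ W),\quad W\in\mathcal H.\tag{7}$$

In the unrestricted model, $\hat R_{sam}$ is the maximum likelihood estimator. So $\Gamma_R^{-1}$ is the information for $R$ after eliminating $\Lambda$. The structured model has the same nuisance parameter, and its information is the restriction of this quadratic form to $\mathcal L$.

Partition $\Gamma_R$ according to $\mathcal L$ and its orthogonal complement in $\mathcal H$. The Cramér–Rao bound is $\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$, while the limiting covariance of $\hat R$ is $\Gamma_{11}$. As in Kruskal (1968), efficiency at $R$ is therefore equivalent to
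$$\Gamma_R(\mathcal L)\subseteq\mathcal L.\tag{8}$$

**Step II. The two alternatives.** If (C1) holds, the algebra in (C3) contains $R$ and is closed under $\circ$ and $\operatorname{dg}$. For $W\in\mathcal L$, the matrix (7) lies in this algebra and has zero diagonal, which proves (8).

Conversely, suppose (8) holds on a set of positive measure. Since (7) is polynomial in $R$, it then holds throughout $I+\mathcal L$. For $A\in\mathcal L$, expansion gives
$$\tfrac12\Gamma_{I+\varepsilon A}(A)=A+2\varepsilon\operatorname{off}(A^2)+\varepsilon^2\{\operatorname{off}(A^3)-3\operatorname{dg}(A^2)\circ A\}+O(\varepsilon^3).$$
Each coefficient lies in $\mathcal L$. The linear coefficient and polarization give $\operatorname{off}(A\circ B)\in\mathcal L$ for all $A,B\in\mathcal L$. By (2), the quadratic coefficient equals
$$-2\operatorname{off}(A^3)+3\operatorname{off}\{\operatorname{off}(A^2)\circ A\}.$$
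Hence $\operatorname{off}(A^3)\in\mathcal L$. So (C2) holds, and Theorem 1 gives (C1). ∎

## D Proof of Theorem 3

Let $\mathcal L'$ be the range of the idempotent $T^*$. It has the same dimension as $\mathcal L$, and $\ker T$ is its orthogonal complement in $\mathcal H$. It therefore suffices to prove $\mathcal L\subseteq\mathcal L'$. Fix $A\in\mathcal L$, and put $C=I-J/p$ and $u=CA\mathbf 1$. By (C4), both $C$ and $J$ lie in $\mathcal V$.

**Step I.** If a positive semi-definite matrix in $\mathcal V$ has kernel $\mathbb Rw$, then the trace-preserving map of Lemma 2(i) fixes $ww^\top$. Hence $\operatorname{off}(ww^\top)\in\mathcal L'$. Applying this to $C$ gives $J-I\in\mathcal L'$.

For small $\varepsilon$, the smallest eigenvalue of $C+\varepsilon A$ is simple, with eigenvector $\mathbf 1-\varepsilon u+O(\varepsilon^2)$. Subtract that eigenvalue times $I$, apply the same observation, and differentiate at zero. This gives
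$$\operatorname{off}(u\mathbf 1^\top+\mathbf 1u^\top)\in\mathcal L'.$$

**Step II.** Apply Lemma 2(i) at $X=J$, where $\Pi_N=C$. Since $\operatorname{off}C\in\mathcal L'$, we have $Q(C)=C$. Lemma 1 with $\Phi=Q$ and $Z_*=C$ shows that $Q$ is self-adjoint. For $Z\in\mathrm{Sym}(N)$,
$$\langle CAC,Q(Z)\rangle=\langle A,T^*(\operatorname{off}Z)\rangle=\langle A,Z\rangle=\langle CAC,Z\rangle.$$
Thus $Q(CAC)=CAC$, so $\operatorname{off}(CAC)\in\mathcal L'$. Taking off-diagonal parts in
$$A=CAC+p^{-1}(u\mathbf 1^\top+\mathbf 1u^\top)+p^{-2}(\mathbf 1^\top A\mathbf 1)J$$
gives $A\in\mathcal L'$. The last assertion of the theorem follows from Theorem 1. ∎

## E Proof of Theorem 4

**Part (i).** Let $W_a$ be the indicator matrix of label $a$. For $j\neq k$, entry $(j,k)$ of $W_aW_b+W_bW_a$ is the multiplicity of $\{a,b\}$ in the profile of $\{j,k\}$, doubled when $a=b$. The profile condition is therefore equivalent to
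$$\operatorname{off}(A\circ B)\in\mathcal L\quad\text{for all }A,B\in\mathcal L.\tag{9}$$
By Theorem 1, it remains to derive the cubic part of (C2) from (9).

Let $A\in\mathcal L$. Its entrywise square $B$ lies in $\mathcal L$ and has row sums $d_j=(A^2)_{jj}$. The off-diagonal entries of $B\circ(J-I)$ are $(d_j+d_k)/2-B_{jk}$. By (9), $d_j+d_k$ depends only on $c(j,k)$. Hence $\operatorname{dg}(A^2)\circ A\in\mathcal L$, and (2) gives $\operatorname{off}(A^3)\in\mathcal L$.

**Part (ii).** A blockwise pattern satisfies the profile condition, and its restrictions are blockwise.

Conversely, assume the profile condition on all subsets of sizes four and five. Write $k\sim k'$ if exchanging $k$ and $k'$ preserves every label. This is an equivalence relation, and we take its classes as the groups. Permutations within groups preserve labels, so pairs joining the same two groups share a label. We must show that pairs sharing a label join the same two groups.

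*Case I.* Suppose $c(j,k)=c(j,k')$ with $j,k,k'$ distinct. For any fourth variable $l$, compare the profiles of the two pairs within $\{j,k,k',l\}$. Both contain $\{c(j,k),c(k,k')\}$. Canceling this term leaves
$$\{c(j,l),c(k,l)\}=\{c(j,l),c(k',l)\}.$$
Thus $c(k,l)=c(k',l)$ for every $l\neq k,k'$, that is, $k\sim k'$.

*Case II.* Suppose $c(j,k)=c(j',k')$ with all four variables distinct. Choose a fifth variable $l$. The profiles agree both within $\{j,k,j',k'\}$ and after adding $l$, so
$$\{c(j,l),c(k,l)\}=\{c(j',l),c(k',l)\}.$$
After exchanging $j'$ and $k'$ if necessary, $c(l,j)=c(l,j')$ and $c(l,k)=c(l,k')$. Case I gives $j\sim j'$ and $k\sim k'$. The pattern is therefore blockwise. ∎
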